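# Beating the Random Ranking in Edge-Colored Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max $k$-colored clustering problem, the vertices of an edge-colored graph are to be colored so as to maximize the weight of the edges that agree in color with both endpoints. If at most $d$ colors meet at any vertex, a random ranking of the colors already matches, in expectation, a fraction $1/(2d-1)$ of the total weight. We ask how large the optimum must be before an efficient algorithm can do better. Under the Unique Games Conjecture (UGC), the threshold is exactly a fraction $(d^2-d+1)/d^3$, for every $d\ge2$. We also give a randomized algorithm with approximation ratio $\frac12+\frac3{4d}-O(d^{-2})$, which under the UGC is optimal up to the last term. For $d=2$, we show that ratios above $6\sqrt7-15<0.87451$ are hard under the UGC, even on bipartite graphs. This is within $0.0004$ of the ratio known from the reduction to MAX 2-AND. Our hardness results concern weighted graphs with a sufficiently large constant number of colors.

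## 1 Introduction

Let $G=(V,E)$ be a graph in which each edge $e$ has a color from $\{1,\dots,k\}$ and a weight $w_e\ge0$. We scale the weights so that they sum to one. A *clustering* gives a color to every vertex, and an edge is *matched* when both endpoints receive its color. The *value* of a clustering is the weight of its matched edges. The problem Max-$k$-CC, introduced by Angel, Bampis, Kononov, Paparas, Pountourakis and Zissimopoulos [5], asks for a clustering of maximum value $OPT(G)$.

The *palette* $P(v)$ of a vertex is the set of colors on its incident edges. Following [5], the largest size of a palette is the *chromatic degree* of $G$. Angel et al. showed that the problem is NP-hard already for chromatic degree two, and they approximated this case by viewing it as an instance of MAX 2-AND.

A bound $d$ on the chromatic degree has a further consequence. Rank the colors uniformly at random, and let every vertex take the first color of its palette. An edge $[u,v]$ is matched when its color comes first in $P(u)\cup P(v)$, so this *random ranking* has expected value at least $1/(2d-1)$. For $d=2$ the guarantee is $1/3$, whereas a MAX 2-AND instance may have optimum $1/4$. The ranking ignores both the weights and the adjacencies. Our question is the following: *how good must the best clustering be before we can efficiently improve on the guarantee $1/(2d-1)$?*

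### 1.1 Related Works and Our Contribution

The ratio $1/\mathrm e^2$ of [5] was improved in [2,4,3], and then to $154/405$ by Crane et al. [12]. The problem is also a case of welfare maximization with graph valuations, so Theorem 4.1 of Abraham et al. [1] gives the ratio $1/2$. Alhamdan and Kononov [4] proved that a ratio of about $0.97$ is hard. For chromatic degree two, the reduction of [5] and the MAX 2-AND algorithm of Brakensiek et al. [9] give $0.87414$. We know of no published work on our question.

For other problems, questions of this kind have extreme answers. In MAX CUT, any constant advantage of the optimum over a random cut yields a constant advantage in polynomial time [11]; see [14] for general constraints on two variables. For ordering constraints, beating a random order is hard under Khot's UGC [15] even when the optimum is close to one [13]. Our answer lies strictly between these extremes. Put
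$$\tau_d=\frac{d^2-d+1}{d^3},\qquad \alpha_d=\frac1{(2d-1)\tau_d}=\frac12+\frac3{4d}+O(d^{-2}).$$

In Section 2, we show for every $d\ge2$ that if $OPT(G)\ge\tau_d+\varepsilon$, then expected value $(1+\varepsilon^2/400)/(2d-1)$ can be obtained in polynomial time (Theorem 1). In Section 4, we show under the UGC that it is NP-hard to distinguish $OPT(G)\ge\tau_d-\varepsilon$ from $OPT(G)\le1/(2d-1)+\varepsilon$ (Theorem 3). The threshold is therefore exactly $\tau_d$. For example, $1/3$ can be beaten above $3/8$ when $d=2$, and $1/5$ can be beaten above $7/27$ when $d=3$.

Theorem 3 makes every ratio above $\alpha_d$ hard. In Section 3, we show that for large $d$ no other instances are much harder. We give an algorithm with ratio $\frac12+\frac34t-O(t^2)$ on all graphs with $OPT(G)\ge t$, whatever their chromatic degree (Theorem 2). For chromatic degree $d$, it leads to the ratio $\alpha_d-O(d^{-2})$. Under the UGC, both ratios are optimal up to their error terms (Corollary 2). The hidden constants are large, and we do not determine the exact ratio for any fixed $d$.

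In Section 4.1, we return to chromatic degree two. Austrin [6] proved under the UGC that the ratio $0.87435$ is hard for MAX 2-AND, but this does not apply to its special cases. We show under the UGC that $0.87451$ is hard for our problem (Theorem 4). Hence no algorithm gains as much as $0.0004$ over the reduction of [5].

All our algorithms are randomized, allow $k$ to be part of the input, and are unconditional. All our hardness results are for weighted graphs with a sufficiently large constant $k$, and they rule out randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A proof of the UGC has recently been announced [18]. We keep it as an explicit hypothesis.

## 2 An Algorithm That Beats the Random Ranking

We discard isolated vertices, and we may assume that an optimal clustering colors every vertex from its palette. We introduce a unit vector $\mathbf I$, and a vector $v_c$ for each vertex $v$ and each $c\in P(v)$. Our relaxation is the following semidefinite program:
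$$\begin{aligned}
\max\ &\textstyle\sum_e w_ez_e\\
&z_e=\langle u_c,v_c\rangle &&\forall\, e=[u,v]\text{ of color }c,\\
&\textstyle\sum_{c\in P(v)}v_c=\mathbf I &&\forall\, v,\\
&\langle v_i,v_j\rangle=0 &&\forall\, v,\ i\ne j\in P(v),\\
&\langle u_i,v_j\rangle\ge0 &&\forall\,[u,v]\in E,\ i\in P(u),\ j\in P(v).
\end{aligned}$$
Its optimum $SDP(G)$ is at least $OPT(G)$. As usual, we ignore the arbitrarily small errors made in solving it and in sampling real random variables.

Let $x_{vc}=\|v_c\|^2=\langle\mathbf I,v_c\rangle$, so that $\sum_cx_{vc}=1$. For an edge $e=[u,v]$ of color $c$, the numbers $\mu_{ij}=\langle u_i,v_j\rangle$ form a probability distribution with marginals $(x_{ui})_i$ and $(x_{vj})_j$. In particular, $z_e\le\min(x_{uc},x_{vc})$.

Both of our algorithms end with a *race*. Given rates $W_{vc}\ge0$, draw an independent exponential variable $\xi_c$ of mean one for every color. Each vertex $v$ takes the color that minimizes $\xi_c/W_{vc}$ among those of positive rate. This is the exponential clocks form [10] of the rounding of Kleinberg and Tardos [16]. With equal rates it is the random ranking.

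**Lemma 1.** *Suppose that the rates are random and independent of the $\xi_c$. Let $[u,v]$ be an edge of color $c$ with $W_{uc},W_{vc}>0$, and let*
$$D=1+\sum_{i\ne c}\frac{W_{ui}}{W_{uc}}+\sum_{j\ne c}\frac{W_{vj}}{W_{vc}}.$$
*For any random variable $T$ with $0<\mathbb E[T^2D]<\infty$, the edge is matched with probability at least $\mathbb E[1/D]\ge(\mathbb ET)^2/\mathbb E[T^2D]$.*

*Proof.* Fix the rates and $\xi_c=y$. The edge is matched if $\xi_i>y\max(W_{ui}/W_{uc},W_{vi}/W_{vc})$ for all $i\ne c$. This has probability at least $\mathrm e^{-y(D-1)}$. Integrating against $\mathrm e^{-y}dy$ gives $1/D$. The second inequality is Cauchy–Schwarz. ∎

Our first algorithm perturbs equal rates by a small Gaussian projection of the vectors, in the spirit of [11,14]. It also adds a drift, chosen so that the values $x_{vc}$ cancel from the first-order analysis. Let $G$ have chromatic degree at most $d$, where $d\ge2$, and write $N=2d-1$.

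**Algorithm PR**

*Phase I:*
- Solve the semidefinite program.
- Set $\lambda=\max(0,SDP(G)-\tau_d)/100$ and $\kappa=(3d+2)/(2dN)$.
- Extend each palette to exactly $d$ colors by adding dummy colors with zero vectors.

*Phase II:*
- Draw a standard Gaussian vector $g$.
- For each $v$ and each $c$ in its extended palette, set $W_{vc}=\exp(\sqrt\lambda\,\langle g,v_c\rangle+\lambda\kappa x_{vc})$.
- Run the race, and recolor arbitrarily the vertices that receive a dummy color.

**Proposition 1.** *Algorithm PR matches each edge $e$ with probability at least*
$$\frac1N\Big(1+\frac{2d^2}{N^2}\,\lambda\,(z_e-\tau_d)-25\lambda^2\Big).$$

*Proof.* Let $e=[u,v]$ have color $c$. Let $\delta_1,\dots,\delta_N$ be the zero vector, the $d-1$ vectors $u_i-u_c$ with $i\neq c$, and the $d-1$ vectors $v_j-v_c$ with $j\ne c$. Each has norm at most one. Let $\bar\delta$ be their average. In Lemma 1 we have
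$$D=\sum_{i=1}^N\exp\big(\sqrt\lambda\,\langle g,\delta_i\rangle+\lambda\kappa\langle\mathbf I,\delta_i\rangle\big).$$
Take $T=\exp(-\sqrt\lambda\,\langle g,\bar\delta\rangle)$. Since $\mathbb E\,\mathrm e^{\langle g,b\rangle}=\mathrm e^{\|b\|^2/2}$ for every vector $b$, the edge is matched with probability at least $1/\sum_i\mathrm e^{\lambda y_i}$, where
$$y_i=\kappa\langle\mathbf I,\delta_i\rangle+\tfrac12\|\delta_i-2\bar\delta\|^2-\|\bar\delta\|^2=\kappa\langle\mathbf I,\delta_i\rangle+\|\delta_i-\bar\delta\|^2-\tfrac12\|\delta_i\|^2 .$$

Put $X=x_{uc}+x_{vc}$. The constraints give
$$\sum_i\delta_i=2\mathbf I-d(u_c+v_c),\qquad \sum_i\|\delta_i\|^2=2+(d-2)X .$$
Using $\sum_i\|\delta_i-\bar\delta\|^2=\sum_i\|\delta_i\|^2-N\|\bar\delta\|^2$, we get
$$\sum_iy_i=\kappa(2-dX)+1+\frac{d-2}2X-\frac{4+(d^2-4d)X+2d^2z_e}{N}.$$
The coefficient of $X$ is zero, because $-(3d+2)+(d-2)(2d-1)-2(d^2-4d)=0$. The constant term is $2\kappa+1-4/N=2d^2\tau_d/N$. Hence
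$$\sum_iy_i=\frac{2d^2}N(\tau_d-z_e).$$

Since $\kappa\le2/3$, we have $|y_i|\le5$. As $\lambda\le1/100$, it follows that $\mathrm e^{\lambda y_i}\le1+\lambda y_i+25\lambda^2$. To finish, apply $1/y\ge2-y$ to $y=\frac1N\sum_i\mathrm e^{\lambda y_i}$. ∎

**Theorem 1.** *Let $d\ge2$ and $\varepsilon>0$. If $G$ has chromatic degree at most $d$ and $OPT(G)\ge\tau_d+\varepsilon$, then Algorithm PR returns in polynomial time a clustering of expected value at least $(1+\varepsilon^2/400)/(2d-1)$.*

*Proof.* We have $SDP(G)-\tau_d=100\lambda\ge\varepsilon$. Sum Proposition 1 with the weights $w_e$, and use $2d^2/N^2\ge1/2$. The expected value is at least $(1+50\lambda^2-25\lambda^2)/N$, and $25\lambda^2\ge\varepsilon^2/400$. ∎

## 3 An Approximation Algorithm for Large Chromatic Degree

The gain in Theorem 1 is too small to keep the ratio close to $\alpha_d$ when the optimum exceeds $\tau_d$. In this section we use a perturbation of constant size. The graph is arbitrary, and the algorithm has a parameter $t\in(0,t_0]$, where $t_0$ is a small absolute constant. The notation $O(y)$ stands for a quantity of absolute value at most an absolute constant times $y$.

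Colors with $x_{vi}=0$ get rate zero at $v$ and are omitted from all sums. For $x\in(0,1]$, define
$$s(x)=\sqrt{\min(x/t,4)},\qquad m(x)=\min(t/x,4),\qquad q(x)=x\big(\mathrm e^{4\min(1,4t/x)}-1\big),$$
$$f(x)=\tfrac14s(x)^2+\tfrac34m(x),\qquad \psi(x)=2s(x)-1-\tfrac12s(x)^2 .$$
Then $q(x)=O(t)$, and the other four functions are $O(1)$. For a vertex $v$, let
$$Q_v=\sum_ix_{vi}\,q(x_{vi}),\qquad F_v=\sum_ix_{vi}\,f(x_{vi}),\qquad \Psi_v=\sum_ix_{vi}\,\psi(x_{vi}).$$
Finally, put
$$a_{vi}=\frac{2\sqrt t\,s(x_{vi})}{x_{vi}}\,v_i,\qquad \gamma_{vi}=\tfrac12\big(q(x_{vi})-Q_v\big)+4t\big(F_v-f(x_{vi})\big).$$
Observe that $\|a_{vi}\|^2=4\min(1,4t/x_{vi})$, that $\sum_ix_{vi}\gamma_{vi}=0$, and that $\gamma_{vi}=O(t)$. We take $t_0$ small enough that $|\gamma_{vi}|\le1/2$. For a standard Gaussian vector $g$, we write $L(b)=\exp(\langle g,b\rangle-\|b\|^2/2)$.

**Algorithm LR($t$)**

*Phase I:*
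- Solve the semidefinite program, and compute all $a_{vi}$ and $\gamma_{vi}$.

*Phase II:* Run one of the following two races, each with probability $1/2$.
- *First race:* draw $g$ and use the rates $W_{vi}=x_{vi}L(a_{vi})$.
- *Second race:* use the rates $W_{vi}=x_{vi}(1+\gamma_{vi})$.

In the first race, the total rates of the competing colors at the two ends of an edge are positively correlated, and this produces a gain. The second race redistributes the gain among the colors of each vertex.

**Lemma 2.** *For $x,x'\in(0,1]$, we have $s(x)s(x')\ge\psi(x)+\psi(x')$ and $f(x)+\psi(x)\ge3/2$. In particular, $F_v+\Psi_v\ge3/2$ for every vertex $v$.*

*Proof.* The two sides of the first inequality differ by $(s(x)+s(x')-2)^2/2$. For the second, write $f+\psi=2s-1-s^2/4+3m/4$. This is at least $2$ if $x\le t/4$, where $m=4$, or if $x\ge4t$, where $s=2$. In between, $m=s^{-2}$ and
$$f+\psi-\frac32=\frac{(s-1)^2(3+6s-s^2)}{4s^2}\ge0.\qquad∎$$

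Now fix an edge $[u,v]$ of color $c$ with $z=\langle u_c,v_c\rangle>0$. We write $x_i=x_{ui}$, $a_i=a_{ui}$, $s_i=s(x_{ui})$, and so on, and we use primes for the corresponding quantities at $v$. The index $c$ is omitted, so that $x=x_{uc}$ and $a'=a_{vc}$, for example. Let
$$\rho=\frac z{\sqrt{xx'}},\qquad\theta=1-\rho,\qquad H=\frac{xx'}{x+x'},\qquad\eta=t\,(t+\theta+H).$$

**Lemma 3.** *The following hold.*

1. *$z\ge(1-2\theta)\max(x,x')$.*
2. *$x/(x+x')=\frac12+O(\theta)$, $\ s^2-s'^2=O(\theta)$, and $t(x+x')=O(\eta)$.*
3. *$H\ge z/(1+\rho^2)$.*
4. *$\|a-a'\|^2\le8\theta$.*

*Proof.* Assume $x\le x'$. Since $z\le x$, we have $x/x'\ge z/x'\ge\rho^2\ge1-2\theta$. This gives the first claim. It also gives the second, because $x/x'\le s^2/s'^2\le1$ and $x+x'-4H=(x'-x)^2/(x+x')\le2\theta$. The third claim is equivalent to $(x-z)(x'-z)\ge0$.

For the last claim, write $\|a'\|=\omega\|a\|$, where $\rho\le\sqrt{x/x'}\le\omega\le1$. The angle between $a$ and $a'$ has cosine $\rho$, so $\|a-a'\|^2\le4(1+\omega^2-2\omega\rho)$. This expression increases with $\omega$ on $[\rho,1]$ and equals $8\theta$ at $\omega=1$. ∎

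**Lemma 4.** *The second race matches the edge with probability at least*
$$H\Big(1+H+\frac{\gamma+\gamma'}2-O(\eta)\Big).$$

*Proof.* The rates at each vertex sum to one, so $D=\frac1{x(1+\gamma)}+\frac1{x'(1+\gamma')}-1$. By Lemma 3,
$$HD=\frac{x'}{x+x'}\cdot\frac1{1+\gamma}+\frac{x}{x+x'}\cdot\frac1{1+\gamma'}-H=1-\frac{\gamma+\gamma'}2-H+O(\eta).$$
Apply Lemma 1 and the inequality $1/D\ge H(2-HD)$. ∎

For the first race, let
$$A=\sum_{i\ne c}x_iL(a_i),\qquad A'=\sum_{j\ne c}x'_jL(a'_j),\qquad Z=A+A'-\mathbb E[A+A'].$$
Let $U=\operatorname{Var}A$, $U'=\operatorname{Var}A'$, $C=\operatorname{Cov}(A,A')$ and $S=U+U'+2C$. Since
$$L(b)L(b')=\mathrm e^{\langle b,b'\rangle}L(b+b')\tag{1}$$
and the vectors of one vertex are orthogonal, we have
$$U=\sum_{i\ne c}x_iq_i,\qquad C=\sum_{i,j\ne c}x_ix'_j\big(\mathrm e^{\langle a_i,a'_j\rangle}-1\big).$$
All inner products among the vectors $a_i,a'_j$ lie in $[0,4]$, and
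$$x_ix'_j\langle a_i,a'_j\rangle=4t\,s_is'_j\,\mu_{ij}\le16t\,\mu_{ij}.\tag{2}$$
Hence $U,U',C$ and $S$ are $O(t)$.

We need these moments after a shift of $g$. Write $\mathbb E_b[Y]=\mathbb E[L(b)Y]$, which is the expectation when $g$ has mean $b$. Call $b$ *admissible* if it is a nonnegative combination of the vectors $a_i,a'_j$ (including $a,a'$) whose coefficients sum to at most two.

**Lemma 5.** *For every admissible $b$,*
$$\mathbb E_bA=1-x+O(t),\qquad \operatorname{Var}_bA=U+O(t^2),\qquad\operatorname{Cov}_b(A,A')=C+O(t^2),$$
*and likewise for $A'$. Consequently, $\mathbb E_bZ=O(t)$ and $\mathbb E_bZ^2=S+O(t^2)$. If $b$ involves only $a$ and $a'$, the errors in $\mathbb E_bA$, $\mathbb E_bA'$ and $\mathbb E_bZ$ are $O(t\theta)$.*

*Proof.* Let $\Delta(b)=\sum_{i\ne c}x_i\langle a_i,b\rangle$, and define $\Delta'(b)$ in the same way at $v$. By orthogonality, $\Delta(a_i)\le x_i\|a_i\|^2\le16t$ and $\Delta(a)=0$. By (2),
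$$\Delta(a'_j)\le\frac{16t}{x'_j}\sum_{i\ne c}\mu_{ij}\le16t,\qquad\Delta(a')\le16t\,\frac{x'-z}{x'}\le32t\theta,$$
where the last step uses Lemma 3. By linearity and symmetry, $\Delta(b)$ and $\Delta'(b)$ are $O(t)$. They are $O(t\theta)$ if $b$ involves only $a$ and $a'$.

Let $\ell_i=\mathrm e^{\langle a_i,b\rangle}$ and $\ell'_j=\mathrm e^{\langle a'_j,b\rangle}$. The exponents lie in $[0,8]$, and $\mathrm e^y-1=O(y)$ on $[0,16]$. From (1) and (2) we obtain
$$\begin{aligned}
\mathbb E_bA-(1-x)&=\sum_{i\ne c}x_i(\ell_i-1)=O(\Delta(b)),\\
\operatorname{Var}_bA-U&=\sum_{i\ne c}x_iq_i(\ell_i^2-1)=O(t\,\Delta(b)),\\
\operatorname{Cov}_b(A,A')-C&=\sum_{i,j\ne c}x_ix'_j\big(\mathrm e^{\langle a_i,a'_j\rangle}-1\big)(\ell_i\ell'_j-1)=O(t)\sum_{i,j\ne c}\mu_{ij}\langle a_i+a'_j,b\rangle .
\end{aligned}$$
The last sum is at most $\Delta(b)+\Delta'(b)$, by the marginals of $\mu$. ∎

**Lemma 6.** *Let $\beta=\frac14(Q_u-q)+2t\Psi_u$ and $\beta'=\frac14(Q_v-q')+2t\Psi_v$. The first race matches the edge with probability at least*
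$$H\,\mathrm e^{-2\theta}\big(1+H+\beta+\beta'-O(\eta)\big).$$

*Proof.* Write $W=xL(a)$ and $W'=x'L(a')$. We apply Lemma 1 with
$$T=\sqrt{WW'}\,(1-Z/2).$$
We have $\sqrt{WW'}=\sqrt{xx'}\,\mathrm e^{-\|a-a'\|^2/8}L\big(\frac{a+a'}2\big)$. Lemmas 3 and 5 therefore give
$$(\mathbb ET)^2\ge xx'\,\mathrm e^{-2\theta}(1-O(\eta)).\tag{3}$$

Next, $T^2D=(1-Z/2)^2(WW'+W'A+WA')$. Let $J=H(\mathrm e^{\langle a,a'\rangle}-1)$. For the first term, (1) and Lemma 5 give
$$\frac{\mathbb E[(1-Z/2)^2WW']}{x+x'}=H\mathrm e^{\langle a,a'\rangle}\,\mathbb E_{a+a'}\big[(1-Z/2)^2\big]=H+J+O(tH).$$
The second term has expectation $x'\,\mathbb E_{a'}[A-AZ+AZ^2/4]$. By Lemma 5 and $tx=O(\eta)$,
$$\begin{aligned}
\mathbb E_{a'}A&=1-x+O(\eta),\\
\mathbb E_{a'}[AZ]&=\operatorname{Cov}_{a'}(A,Z)+\mathbb E_{a'}A\cdot\mathbb E_{a'}Z=U+C+O(\eta),\\
\mathbb E_{a'}[AZ^2]&=\sum_{i\ne c}x_i\mathrm e^{\langle a_i,a'\rangle}\,\mathbb E_{a'+a_i}Z^2=\mathbb E_{a'}A\cdot\big(S+O(t^2)\big)=S+O(\eta).
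\end{aligned}$$
So the second term contributes $x'(1-x-U-C+S/4+O(\eta))$, and the third is symmetric. Adding the three terms and using $x/(x+x')=\frac12+O(\theta)$, we get
$$\frac{\mathbb E[T^2D]}{x+x'}=1-H+J-\frac S4+O(\eta).\tag{4}$$

We now bound $J$ and $S$. We have $\mathrm e^{\langle a,a'\rangle}-1=\operatorname{Cov}(L(a),L(a'))\le\sqrt{qq'/(xx')}$ and $H\le\sqrt{xx'}/2$. Thus $0\le J\le(q+q')/4$. Also $U=Q_u-xq=Q_u-O(\eta)$, and likewise $U'=Q_v-O(\eta)$. Finally, (2) and Lemma 2 give
$$C\ge4t\sum_{i,j\ne c}\mu_{ij}s_is'_j\ge4t\sum_{i,j}\mu_{ij}s_is'_j-16t(x+x')\ge4t(\Psi_u+\Psi_v)-O(\eta).$$
Hence $S/4-J\ge\beta+\beta'-O(\eta)$. The lemma follows from (3), (4) and $1/y\ge2-y$. ∎

**Proposition 2.** *Algorithm LR($t$) matches each edge $e$ with probability at least*
$$\tfrac12z_e+\tfrac32tz_e-\tfrac34t^2-O(t^2z_e).$$

*Proof.* The case $z_e=0$ is trivial, so we keep the notation above. By the choice of $\gamma$ and Lemma 2,
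$$\frac\beta2+\frac\gamma4=t(F_u+\Psi_u-f)\ge t\Big(\frac32-f\Big),$$
and the same holds at $v$. Let $h=(1+\mathrm e^{-2\theta})/2$, so that $h\ge1/2$ and $h=1-O(\theta)$. Average Lemmas 4 and 6, using $\mathrm e^{-2\theta}(\beta+\beta')=\beta+\beta'+O(t\theta)$. The edge is matched with probability at least $HB$, where
$$B=h+(h-K_0t)H+t(3-f-f')-O(t^2+t\theta)$$
for an absolute constant $K_0$. We may assume $K_0t_0\le1/2$.

We have $H\ge\frac12\min(x,x')\ge\frac t2\min(s^2,s'^2)$. By Lemma 3, it follows that
$$(h-K_0t)H\ge\tfrac t4(s^2+s'^2)-O(t^2+t\theta).$$
Hence $B\ge h+tR-O(t^2+t\theta)$, where $R=3-\frac34(m+m')\in[-3,3]$.

It remains to absorb the error $O(t\theta)$. For $\theta\in[0,1]$ we have $\mathrm e^{-\theta}-\rho\ge\theta^2/3$ and $\mathrm e^{-\theta}+\rho\ge1/3$. Therefore
$$h\ge\frac{1+\rho^2}2+\frac{\theta^2}{18}.$$
Also $tR=\frac{1+\rho^2}2\,tR+O(t\theta)$, and $\theta^2/18-O(t\theta)\ge-O(t^2)$. We conclude that
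$$B\ge\frac{1+\rho^2}2\big(1+tR-O(t^2)\big),$$
which is positive when $t_0$ is small. Lemma 3 now gives $HB\ge\frac z2(1+tR-O(t^2))$. Since $zm\le t$ and $zm'\le t$, the claim follows. ∎

**Theorem 2.** *There are an absolute constant $K$ and a randomized polynomial-time algorithm that, given $t>0$ and an edge-colored graph $G$ with $OPT(G)\ge t$, returns a clustering of expected value at least $\big(\frac12+\frac34t-Kt^2\big)OPT(G)$.*

*Proof.* For $t\le t_0$, sum Proposition 2 with the weights $w_e$ and use $t^2\le t\cdot SDP(G)$. The expected value of LR($t$) is at least $(\frac12+\frac34t-Kt^2)\,SDP(G)$, which implies the claim. For $t>t_0$, the claim is trivial once $K$ is large enough. ∎

**Corollary 1.** *On graphs of chromatic degree at most $d$, Max-$k$-CC has a randomized polynomial-time algorithm with ratio $\frac12+\frac3{4d}-O(d^{-2})$.*

*Proof.* Run the random ranking and the algorithm of Theorem 2 with $t=\tau_d$, and keep the better clustering. If $OPT(G)\le\tau_d$, the ranking has ratio at least $\alpha_d$. Otherwise Theorem 2 applies, and $\tau_d=1/d-O(d^{-2})$. ∎

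## 4 Complexity

We now show that the threshold of Theorem 1 cannot be lowered.

**Theorem 3.** *Assume the UGC. For every $d\ge2$ and $\varepsilon>0$ there is a $k$ such that, on weighted graphs with $k$ colors and chromatic degree at most $d$, it is NP-hard to distinguish $OPT(G)\ge\tau_d-\varepsilon$ from $OPT(G)\le\frac1{2d-1}+\varepsilon$.*

We use a theorem of Raghavendra. Let $\Lambda$ be a finite set of binary predicates over a finite domain $\Omega$. An instance is a set of constraints from $\Lambda$ with weights summing to one. Its *basic relaxation* assigns to each variable $X$ pairwise orthogonal vectors $X_\pi$, $\pi\in\Omega$, which sum to a common unit vector. It requires $\langle X_\pi,Y_{\pi'}\rangle\ge0$ whenever $X$ and $Y$ share a constraint. A constraint $\Pi(X,Y)$ contributes its weight times $\sum_{\pi,\pi'}\Pi(\pi,\pi')\langle X_\pi,Y_{\pi'}\rangle$.

**Theorem (Raghavendra [19]).** *Assume the UGC. If some instance over $\Lambda$ has relaxation value at least $c_1$ and optimum at most $c_0$, then for every $\varepsilon>0$ it is NP-hard to distinguish instances over $\Lambda$ with optimum at least $c_1-\varepsilon$ from those with optimum at most $c_0+\varepsilon$.*

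A bound on the chromatic degree is not a restriction on the predicates, so we first encode it as one.

**Lemma 7.** *Assume the UGC. Let $G_0$ be a fixed graph with $k$ colors and chromatic degree at most $d$, and let $\varepsilon>0$. On weighted graphs $G$ with $k$ colors and chromatic degree at most $d$, it is NP-hard to distinguish $OPT(G)\ge SDP(G_0)-\varepsilon$ from $OPT(G)\le OPT(G_0)+\varepsilon$. If $G_0$ is bipartite, this holds for bipartite $G$.*

*Proof.* Let $\Omega=\prod_{v\in V(G_0)}P(v)$. For each edge $e=[u,v]$ of $G_0$, of color $c$, let $\Pi_e(\pi,\pi')$ be the predicate $\pi(u)=\pi'(v)=c$. These predicates form $\Lambda$.

Consider the instance with a variable $X^v$ for each vertex of $G_0$ and a constraint $\Pi_e(X^u,X^v)$ of weight $w_e$ for each edge. Only coordinate $v$ of $X^v$ matters, so its optimum is $OPT(G_0)$. For each $c\in P(v)$, choose one $\pi$ with $\pi(v)=c$ and set $X^v_\pi=v_c$. Set all other vectors to zero. This shows that the relaxation value is at least $SDP(G_0)$, so Raghavendra's theorem applies.

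Now take any instance over $\Lambda$. Create a vertex $(X,v)$ for each variable $X$ and each $v\in V(G_0)$. Replace each constraint $\Pi_e(X,Y)$, where $e=[u,v]$, by an edge $[(X,u),(Y,v)]$ with the same weight and the color of $e$. The palette of $(X,v)$ is contained in $P(v)$. Assignments correspond, with equal values, to the clusterings that color every $(X,v)$ from $P(v)$. Thus the optimum is preserved. The map $(X,v)\mapsto v$ is a homomorphism to $G_0$, so bipartiteness is preserved too. ∎

To bound $OPT(G_0)$, we use the counting argument behind Landau's condition on tournament scores [17] and Border's condition for auctions [8].

**Lemma 8.** *Suppose that every $d$-element subset of $\{1,\dots,k\}$ selects at most one of its elements. Among the subsets containing $c$, let $\sigma(c)$ be the fraction that select $c$. For fixed $d\ge2$ and a fixed convex nondecreasing function $\varphi$ on $[0,\infty)$,*
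$$\frac1k\sum_c\varphi(\sigma(c))\le\int_0^1\varphi(y^{d-1})\,dy+o(1)\qquad(k\to\infty),$$
*uniformly over the selections.*

*Proof.* Rename the elements so that $\sigma(1)\ge\dots\ge\sigma(k)$, and let $\sigma^*(i)=\big(\frac{k-i}{k-1}\big)^{d-1}$. The number of subsets with smallest element $i$ is $\binom{k-i}{d-1}\le\sigma^*(i)\binom{k-1}{d-1}$. A subset that selects one of $1,\dots,j$ has smallest element at most $j$. Hence $\sum_{i\le j}\sigma(i)\le\sum_{i\le j}\sigma^*(i)$ for every $j$.

The right derivatives $\varphi'(\sigma(i))$ are nonnegative and nonincreasing in $i$. By convexity and summation by parts,
$$\sum_i\big(\varphi(\sigma(i))-\varphi(\sigma^*(i))\big)\le\sum_i\varphi'(\sigma(i))\big(\sigma(i)-\sigma^*(i)\big)\le0 .$$
Finally, $\frac1k\sum_i\varphi(\sigma^*(i))$ converges to the integral. ∎

*Proof of Theorem 3.* The vertices of $G_0$ are the $d$-element subsets of $\{1,\dots,k\}$, where $k\ge2d-1$. Two subsets are adjacent when they share exactly one element, and that element is the color of the edge. All weights are equal. (Random sets with a prescribed overlap also underlie the lower bound for correlated sampling in [7].) The palette of a subset is the subset itself.

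*The optimum.* Fix a clustering that colors every vertex from its palette, and define $\sigma$ as in Lemma 8. Pick a uniform color $c$, and then two independent uniform subsets containing $c$. Both receive $c$ with probability
$$\frac1k\sum_c\sigma(c)^2\le\int_0^1y^{2d-2}dy+o(1)=\frac1{2d-1}+o(1).$$
With probability at least $1-(d-1)^2/(k-1)$ the subsets share only $c$, and conditioned on this they form a uniform edge. Thus $OPT(G_0)\le\frac1{2d-1}+o(1)$.

*The relaxation.* Take orthonormal vectors $\mathbf I,b_1,\dots,b_k$. For a subset $u$ and $i\in u$, let
$$u_i=\frac{\mathbf I}d+\frac1{\sqrt d}\Big(b_i-\frac1d\sum_{j\in u}b_j\Big).$$
These vectors sum to $\mathbf I$. For $i\in u$ and $j\in v$,
$$\langle u_i,v_j\rangle=\frac1{d^2}+\frac{\mathbf 1_{i=j}}d-\frac{\mathbf 1_{i\in v}+\mathbf 1_{j\in u}}{d^2}+\frac{|u\cap v|}{d^3}.$$
For $u=v$ this is $\mathbf 1_{i=j}/d$. Now let $u\cap v=\{c\}$. The product is $\tau_d$ if $i=j=c$, it is $d^{-3}$ if exactly one of $i,j$ equals $c$, and it is $d^{-2}+d^{-3}$ otherwise. So the solution is feasible, and $SDP(G_0)\ge\tau_d$.

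The theorem follows from Lemma 7 by taking $k$ large. ∎

For $d=2$, three colors suffice. The graph $G_0$ is then a triangle with three different colors, and its optimum is exactly $1/3$.

**Corollary 2.** *Assume the UGC. For $d\ge2$ and $\varepsilon>0$, the ratio $\alpha_d+\varepsilon$ is NP-hard to achieve on weighted graphs of chromatic degree at most $d$. Moreover, there is an absolute constant $K'$ such that, for every fixed $t\in(0,3/8)$, the ratio $\frac12+\frac34t+K't^2$ is NP-hard to achieve on weighted graphs with $OPT(G)\ge t$.*

*Proof.* The first claim is immediate from Theorem 3. For the second, note that $\tau_d$ decreases from $\tau_2=3/8$ to zero, and choose $d$ with $\tau_{d+1}\le t<\tau_d$. Then $1/d=t+O(t^2)$, so $\alpha_d=\frac12+\frac34t+O(t^2)$. For small $\varepsilon$, the instances of Theorem 3 with $OPT(G)\ge\tau_d-\varepsilon$ satisfy $OPT(G)\ge t$. An algorithm with a ratio above $\alpha_d$ on such graphs would therefore distinguish the two cases. ∎

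### 4.1 Graphs of Chromatic Degree Two

Corollary 2 gives the bound $\alpha_2=8/9$. A different graph gives a bound that is almost tight. Its two kinds of edges are modeled on a hard distribution of Austrin [6] for MAX 2-AND, in which unbiased variables are joined to biased ones. We choose the bias so that the configuration is realized by a finite edge-colored graph, whose optimum can be bounded by counting.

**Theorem 4.** *Assume the UGC. For every $\varepsilon>0$ there is a $k$ such that it is NP-hard to approximate Max-$k$-CC within $6\sqrt7-15+\varepsilon$, even on weighted bipartite graphs of chromatic degree at most two.*

*Proof.* Let $k\ge4$ be even, and let the colors be $\pm1,\dots,\pm k/2$. Fix a rational $p\in(0,1)$. On one side of $G_0$ there is a vertex for every pair $\{c,c'\}$ with $c'\ne\pm c$. On the other side there is a vertex $v^c$ for every color $c$. For each pair and each color $c$ in it, we add two edges of color $c$:

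- an edge from the pair to $v^c$, of weight $p/(k(k-2))$;
- an edge from the pair to $v^{-c}$, of weight $(1-p)/(k(k-2))$.

The weights sum to one. The palette of a pair is the pair itself, and $P(v^c)=\{c,-c\}$.

*The relaxation.* Take orthonormal vectors $\mathbf I,b_1,\dots,b_{k/2}$, and put $b_{-c}=-b_c$. For $u=\{c,c'\}$ and $v=v^c$, let
$$u_c=\frac{\mathbf I}2+\frac{b_c-b_{c'}}{2\sqrt2},\qquad v_c=\frac{2\mathbf I+\sqrt2\,b_c}3,\qquad v_{-c}=\frac{\mathbf I-\sqrt2\,b_c}3 .$$
At every vertex, the two vectors are orthogonal and sum to $\mathbf I$. Along the two edges of color $c$ at $u=\{c,c'\}$, the inner products are as follows.

| | $\langle u_c,v_c\rangle$ | $\langle u_c,v_{-c}\rangle$ | $\langle u_{c'},v_c\rangle$ | $\langle u_{c'},v_{-c}\rangle$ |
|---|---|---|---|---|
| $v=v^c$ | $1/2$ | $0$ | $1/6$ | $1/3$ |
| $v=v^{-c}$ | $1/3$ | $1/6$ | $0$ | $1/2$ |

Hence $SDP(G_0)\ge p/2+(1-p)/3=(2+p)/6$.

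*The optimum.* Fix a clustering that colors every vertex from its palette. Define $\sigma$ as in Lemma 8 with $d=2$, where the sets $\{c,-c\}$ select nothing. The weight matched at $v^c$ is at most
$$\frac{k-1}{k(k-2)}\max\big(p\,\sigma(c),\,(1-p)\,\sigma(-c)\big).$$
Writing $y_+=\max(y,0)$, this maximum is at most
$$p(1-p)+p\big(\sigma(c)-(1-p)\big)_++(1-p)\big(\sigma(-c)-p\big)_+ .$$
Sum over $c$, and apply Lemma 8 to $\varphi(y)=p(y-1+p)_++(1-p)(y-p)_+$. We obtain
$$OPT(G_0)\le p(1-p)+\frac{p^3+(1-p)^3}2+o(1)=\frac{1-p+p^2}2+o(1).$$

Therefore $OPT(G_0)/SDP(G_0)\le3(1-p+p^2)/(2+p)+o(1)$. At $p=\sqrt7-2$ the main term equals $6\sqrt7-15$. Take $p$ close to this value and $k$ large, and apply Lemma 7. ∎

Together with [5,9], Theorem 4 shows under the UGC that the best ratio for chromatic degree two lies between $0.87414$ and $0.87451$.

## References

1. Abraham, I., Babaioff, M., Dughmi, S., Roughgarden, T.: Combinatorial auctions with restricted complements. In: EC 2012. arXiv:1205.4104
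2. Ageev, A., Kononov, A.: Improved approximations for the Max k-colored clustering problem. In: WAOA 2014
3. Ageev, A., Kononov, A.: A 0.3622-approximation algorithm for the maximum k-edge-colored clustering problem. In: MOTOR 2020
4. Alhamdan, Y.M., Kononov, A.: Approximability and inapproximability for maximum k-edge-colored clustering problem. In: CSR 2019. LNCS, vol. 11532, pp. 1–12
5. Angel, E., Bampis, E., Kononov, A., Paparas, D., Pountourakis, E., Zissimopoulos, V.: Clustering on k-edge-colored graphs. In: MFCS 2013. LNCS, vol. 8087, pp. 50–61. Journal version: Discrete Applied Mathematics 211, 15–22 (2016)
6. Austrin, P.: Towards sharp inapproximability for any 2-CSP. SIAM J. Comput. 39 (2010)
7. Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R.L., Sudan, M.: Optimality of correlated sampling strategies. Theory of Computing 16 (2020)
8. Border, K.C.: Implementation of reduced form auctions: a geometric approach. Econometrica 59 (1991)
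9. Brakensiek, J., Huang, N., Potechin, A., Zwick, U.: Separating MAX 2-AND, MAX DI-CUT and MAX CUT. In: FOCS 2023. arXiv:2212.11191
10. Buchbinder, N., Naor, J., Schwartz, R.: Simplex partitioning via exponential clocks and the multiway cut problem. In: STOC 2013
11. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: FOCS 2004
12. Crane, A., Stanley, T., Sullivan, B.D., Veldt, N.: Edge-colored clustering in hypergraphs: beyond minimizing unsatisfied edges. arXiv:2502.13000 (2025)
13. Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., Charikar, M.: Beating the random ordering is hard: every ordering CSP is approximation resistant. SIAM J. Comput. 40 (2011)
14. Håstad, J.: Every 2-CSP allows nontrivial approximation. Computational Complexity 17 (2008)
15. Khot, S.: On the power of unique 2-prover 1-round games. In: STOC 2002, pp. 767–775
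16. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49 (2002)
17. Landau, H.G.: On dominance relations and the structure of animal societies III: the condition for a score structure. Bull. Math. Biophysics 15 (1953)
18. OpenAI: The Unique Games Theorem. Preprint (2026), github.com/openai/math
19. Raghavendra, P.: Optimal algorithms and inapproximability results for every CSP? In: STOC 2008
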